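\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\tb}{\overline{\vartheta}}
\newcommand{\eps}{\varepsilon}

\title[A Trace-Class Threshold for Unit-Distance Representations]{A Trace-Class Threshold for\\ Unit-Distance Representations of Graphs in Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The smallest ball containing a unit-distance representation of a graph determines the Lov\'asz theta number of its complement. De Carli Silva and Tun\c{c}el replaced the ball by an ellipsoid $\sum_l a_lx_l^2\le t$, where $0<a_1\le a_2\le\dotsb$. They left open the optimal value for complete graphs and the existence of a sandwich theorem. We compute this value for all complete graphs of even order and prove a sandwich theorem for every shape. We then classify the resulting ellipsoidal theta numbers by the quantity $\tau=1+\sum_l(1-a_l/\sup_j a_j)$. Such a number stays within constant factors of the Lov\'asz number if and only if $\tau<\infty$, and it is NP-hard to approximate within any factor below $\tau$. Thus, unless $\mathrm{P}=\mathrm{NP}$, only balls admit an approximation scheme, and exactly the trace-class perturbations of balls admit a constant-factor approximation. For nearly spherical shapes, the approximation threshold is exactly $\tau$.
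\end{abstract}

\maketitle

\section{Introduction}

Place the nodes of a graph in Euclidean space so that adjacent nodes are at distance one, and enclose them in a ball that is as small as possible. The optimal radius can be computed by semidefinite optimization. After a change of scale it becomes the Lov\'asz theta number of the complement, which lies between the clique number and the chromatic number~\cite{Lov79,Lov03}. De Carli Silva and Tun\c{c}el~\cite{CT} asked what remains of this theory when the ball is replaced by an ellipsoid of a given shape. They proved NP-hardness using degenerate ellipsoids and suggested that the ball lies on a borderline of tractability. They solved the problem for complete graphs whose order is that of a Hadamard matrix and for the triangle, and they left open whether ellipsoids yield sandwich theorems.

We locate this borderline. A shape is a nondecreasing sequence $a$ of positive coefficients. We first show that every ellipsoid of odd dimension has a concentric inscribed regular simplex, which solves the problem for all complete graphs of even order. For odd order $n$, we determine the value up to a relative error $O(n^{-2})$ at bounded condition number. This provides the correct change of scale, and each shape then defines an ellipsoidal theta number that satisfies a sandwich theorem.

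Our main results, Theorems~\ref{thm:compare} and~\ref{thm:main}, show that these numbers are governed by $\tau=1+\sum_l(1-a_l/\sup_j a_j)$. This quantity is finite exactly when the quadratic form of the ellipsoid is a trace-class perturbation of a multiple of the identity. In that case, the Lov\'asz number approximates the ellipsoidal theta number within a constant factor. For every shape, it is NP-hard to achieve any factor below $\tau$. The two bounds meet for a class of nearly spherical shapes on which $\tau$ takes every value in $[1,\infty)$. For Hilbert--Schmidt perturbations that are not of trace class, we show that the Lov\'asz number still gives an asymptotically optimal polynomial-time estimate.

The main difficulty is to bound a nonconvex minimization problem from below, uniformly over all graphs and dimensions. We do this with a matrix identity that couples an arbitrary unit-distance representation to an optimal solution of the semidefinite program for theta. The hardness results rest on the recent theorem of Fei, Minzer and Wang~\cite{FMW} on $4$-to-$1$ games. The geometric results in Sections~\ref{sec:simplex} and~\ref{sec:compare} do not depend on it.

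\section{Preliminaries}

We follow the notation of~\cite{CT}. The symmetric, positive semidefinite and positive definite $d\times d$ matrices form the sets $\Sym^d$, $\Sym^d_+$ and $\Sym^d_{++}$. The eigenvalues of $A\in\Sym^d$ are $\lambda^\uparrow_1(A)\le\dots\le\lambda^\uparrow_d(A)$. The norm $\|\cdot\|$ is Euclidean, and each $M\succeq0$ defines a seminorm $\|z\|_M:=(z^TMz)^{1/2}$. We write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. The clique number and chromatic number of $G$ are $\omega(G)$ and $\chi(G)$. We write $G\to H$ if there is a homomorphism from $G$ to $H$.

A \emph{unit-distance representation} of $G=(V,E)$ is a map $u\colon V\to\R^d$ with $\|u_i-u_j\|=1$ for all $\{i,j\}\in E$. Let $t(G)$ be the least squared radius of a ball containing one, and let $\tb(G)$ be the Lov\'asz theta number of the complement of $G$. Then
\begin{equation}\label{eq:t}
2t(G)+1/\tb(G)=1;
\end{equation}
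see \cite{Lov03} and \cite[Theorems~3.1 and~3.5]{CT}. The number $\tb(G)$ can be computed to any fixed precision in polynomial time~\cite{GLS}. By \cite[Theorem~5]{Lov79},
\begin{equation}\label{eq:theta}
\tb(G)=\max_Y\lambda_{\max}(Y),
\end{equation}
where $Y$ ranges over the positive semidefinite $V\times V$ matrices with unit diagonal such that $Y_{ij}=0$ for distinct non-adjacent $i,j$. If sets $U_j$ partition $V$ and $z_j$ is the part of $z\in\R^V$ supported on $U_j$, then $\|z\|_Y\le\sum_j\|z_j\|_Y\le\sum_j\tb(G[U_j])^{1/2}\|z_j\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:subadd}
\tb(G)\le\sum_j\tb(G[U_j]),
\end{equation}
where empty parts contribute zero.

For $A\in\Sym^d_+$ and $p\in[1,\infty]$, let $\Ecal_p(G;A)$ be the infimum of $\|(u_i^TAu_i)_{i\in V}\|_p$ over the unit-distance representations of $G$ in $\R^d$. A \emph{shape} is a sequence $a=(a_l)_{l\ge1}$ with $0<a_1\le a_2\le\dotsb$. Define
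\[
\Ecal(G;a):=\Ecal_\infty\bigl(G;\Diag(a_1,\dots,a_d)\bigr)\qquad\text{for any }d\ge|V|.
\]
This value is attained and does not depend on $d$ \cite[Theorems~5.1 and~5.3]{CT}. Clearly $G\to H$ implies $\Ecal(G;a)\le\Ecal(H;a)$. Finally, set
\[
a_\infty:=\sup_l a_l,\qquad b_l:=1-a_l/a_\infty,\qquad \tau(a):=1+\sum_{l\ge1}b_l .
\]
If $a$ is unbounded, then $b_l=1$ for all $l$ and $\tau(a)=\infty$.

\section{Regular simplices in ellipsoids and sandwich theorems}\label{sec:simplex}

If $u$ is a unit-distance representation of $K_n$ with centroid $\bar u$, then $2\sum_i(u_i-\bar u)(u_i-\bar u)^T$ is an orthogonal projection $P$ of rank $n-1$. Hence
\begin{equation}\label{eq:sum}
\sum_{i=1}^n u_i^TAu_i=\tfrac12\Tr(AP)+n\,\bar u^TA\bar u\ \ge\ \tfrac12\sum_{l=1}^{n-1}\lambda_l^\uparrow(A)
\end{equation}
for $A\succeq0$. It is shown in \cite[Theorem~5.6]{CT} that the resulting lower bound on $\Ecal_p(K_n;A)$ is tight if a Hadamard matrix of order $n$ exists. It suffices that $n$ be even.

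\begin{theorem}\label{thm:simplex}
Let $n\ge2$ be even. For every $A\in\Sym^{n-1}$, there is a unit-distance representation $u$ of $K_n$ in $\R^{n-1}$ such that $\sum_iu_i=0$ and $u_i^TAu_i=\Tr(A)/(2n)$ for all $i$. Consequently, for $d\ge n-1$, $A\in\Sym^d_+$ and $p\in[1,\infty]$,
\[
\Ecal_p(K_n;A)=\frac{n^{1/p}}{2n}\sum_{l=1}^{n-1}\lambda^\uparrow_l(A).
\]
\end{theorem}

When $A$ is an orthogonal projection, this recovers the outer radii of regular simplices of odd dimension; see Brandenberg~\cite{Bra} and the survey~\cite{BT}. The first step of the proof is a form of an argument of Damm and Fa{\ss}bender~\cite{DF}.

\subsection{Proof of Theorem~\ref{thm:simplex}}

The formula follows from~\eqref{eq:sum}, H\"older's inequality, and the first assertion applied to an invariant subspace belonging to the $n-1$ smallest eigenvalues. The first assertion is clear for $n=2$, so let $n=2k\ge4$ and $s:=\lfloor k/2\rfloor$. We may assume that $A=B\oplus C$, where $C\in\Sym^k$ carries the $s$ smallest and the $k-s$ largest eigenvalues of $A$, and $B\in\Sym^{k-1}$ carries the others. Put $w:=\lambda_{\max}(B)-\lambda_{\min}(B)$.

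Take $x_1,\dots,x_k\in\R^{k-1}$ with sum zero and pairwise distances $\sqrt2$. Then $\sum_ix_ix_i^T=I$, so the values $x_i^TBx_i$ have mean $\Tr(B)/k$. Suppose that at least three of them differ from the mean. Choose three such points, including one with value above the mean and one with value below it. The plane spanned by their differences is orthogonal to their centroid and to every other $x_i$. Rotations of this plane therefore fix the other points, and a rotation by $2\pi/3$ permutes the three chosen points cyclically. By continuity, some rotation makes one more value equal to the mean. Repeating this step, we may assume that
\[
(x_i^TBx_i-\Tr(B)/k)_{i\in[k]}=(-\delta,0,\dots,0,\delta)
\]
for some $\delta\ge0$. Since $\|x_i\|^2=(k-1)/k$, we have $\delta\le(k-1)w/(2k)\le sw/k$.

Let $c_1\ge\dots\ge c_k$ be the eigenvalues of $C-(\Tr(C)/k)I$. They sum to zero. The first $k-s$ of them exceed the last $s$ by at least $w$, so $c_1\ge sw/k\ge\delta$ and $-c_k\ge(k-s)w/k\ge\delta$. The sequence $j\mapsto c_1+\dots+c_j$ is concave and is at least $\delta$ at $j=1$ and $j=k-1$. Hence $c$ majorizes $(\delta,0,\dots,0,-\delta)$. By Horn's theorem~\cite{Horn}, every vector majorized by the spectrum of a real symmetric matrix is its diagonal in some orthonormal basis. We obtain an orthonormal basis $y_1,\dots,y_k$ of $\R^k$ with
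\[
x_i^TBx_i+y_i^TCy_i=\Tr(A)/k\qquad\text{for all }i\in[k].
\]
The $2k$ points $\frac12\bigl(x_i\oplus(\pm y_i)\bigr)$ have sum zero and pairwise distances one, and the form $A$ takes the value $\Tr(A)/(4k)$ at each of them.\qed

\subsection{Complete graphs of odd order}

The formula fails for every odd $n\ge3$ when $p=\infty$. Indeed, let $A=I+zz^T\in\Sym^{n-1}_{++}$ with $z\ne0$. By~\eqref{eq:sum}, a representation of value $\Tr(A)/(2n)$ has centroid zero, and all the numbers $z^Tu_i$ have the same nonzero absolute value. An odd number of such terms cannot sum to zero. The error is nevertheless small.

\begin{proposition}\label{prop:odd}
Let $n\ge3$ be odd, and let $A\in\Sym^{n-1}_{++}$ have condition number $\kappa$. Then
\[
1\le\frac{\Ecal_\infty(K_n;A)}{\Tr(A)/(2n)}\le1+\frac{(\kappa-1)^2}{4\kappa(n-1)^2}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

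\subsection{A sandwich theorem for every shape}

For a shape $a$ and real $y\ge1$, put
\[
T_a(y):=\frac1{2y}\int_0^{y-1}a_{\lceil s\rceil}\,ds .
\]
This is a continuous increasing bijection from $[1,\infty)$ to $[0,a_\infty/2)$. Define the \emph{ellipsoidal theta number} of $G$ by
\[
\tb_a(G):=T_a^{-1}\bigl(\Ecal(G;a)\bigr).
\]
It does not change if $a$ is multiplied by a positive scalar. If $a$ is constant, then $\tb_a=\tb$ by~\eqref{eq:t}.

In~\cite{CT}, an invariant $f$ is called \emph{hom-monotone} if it is monotone under homomorphisms and $g(f(K_n))=n$ for all $n$, for some nondecreasing function $g$. The next result settles the question raised in \cite[Section~5.1]{CT}.

\begin{theorem}\label{thm:sandwich}
For every shape $a$, the invariant $\Ecal(\cdot\,;a)$ is hom-monotone, and every graph $G$ satisfies
\[
\omega(G)\le\lfloor\tb_a(G)\rfloor\le\chi(G).
\]
If $k$ is even and $\chi(G)\le k$, then $\tb_a(G)\le k$.
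\end{theorem}
\begin{proof}
By~\eqref{eq:sum} we have $\tb_a(K_n)\ge n$, and Theorem~\ref{thm:simplex} gives equality for even $n$. Let $n$ be odd, and apply Theorem~\ref{thm:simplex} to $K_{n+1}$ and $A=\Diag(a_1,\dots,a_n)$. Then $u_i^Tu_{n+1}<0$ for all $i\in[n]$. Adding a small positive multiple of $A^{-1}u_{n+1}$ to $u_1,\dots,u_n$ strictly decreases each $u_i^TAu_i$, so $\tb_a(K_n)<n+1$. Thus $g:=\lfloor T_a^{-1}(\cdot)\rfloor$ has the required property. The inequalities follow from $K_{\omega(G)}\to G\to K_k$ for $k\ge\chi(G)$.
\end{proof}

\section{Ellipsoidal theta numbers and the Lov\'asz theta function}\label{sec:compare}

For a bounded shape $a$ and $x\ge1$, put $F_a(x):=T_a^{-1}\bigl(a_\infty(1-1/x)/2\bigr)$. This function is continuous and increasing, and $y=F_a(x)$ is the solution of
\begin{equation}\label{eq:F}
y=x\Bigl(1+\int_0^{y-1}b_{\lceil s\rceil}\,ds\Bigr).
\end{equation}
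It follows that
\begin{equation}\label{eq:Flim}
x\le F_a(x)\le\tau(a)x\qquad\text{and}\qquad\lim_{x\to\infty}F_a(x)/x=\tau(a).
\end{equation}

\begin{theorem}\label{thm:compare}
Let $a$ be a bounded shape. The following hold for all graphs $G$, with constants that do not depend on $G$.
\begin{enumerate}[\upshape(i)]
\item $\tb_a(G)\le F_a(\tb(G))\le\tau(a)\,\tb(G)$.
\item For each $k$ there is $C_k$ such that $\tb_a(G)\le k$ implies $\tb(G)\le C_k$.
\item If $\sum_lb_l^2<\infty$, then $\tb(G)\le C\,\tb_a(G)$. If also $\tau(a)=\infty$, then $\tb(G)\le(1+\eps)\tb_a(G)+C_\eps$ for every $\eps>0$.
\item If $b_1\tau(a)\le10^{-3}$, then $\tb(G)\le\tb_a(G)$.
\end{enumerate}
\end{theorem}

The obvious bound $\Ecal(G;a)\ge a_1t(G)$ gives none of (ii)--(iv) for a nonconstant shape. Its right-hand side is less than $a_1/2$, so it cannot certify that $\tb_a(G)$ exceeds the constant $T_a^{-1}(a_1/2)$.

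\subsection{A matrix identity}

It is convenient to give edges length $\sqrt2$. A \emph{scaled representation} of $G=(V,E)$ is a map $v\colon V\to\R^d$ with $\|v_i-v_j\|^2=2$ for all $\{i,j\}\in E$. We append zero coordinates whenever needed. Given $v$ and a nonnegative vector $\beta\in\R^d$, we use the notation
\[
h_i:=\|v_i\|^2-1,\qquad q_i:=\sum_l\beta_lv_{il}^2,\qquad S:=\sum_l\beta_l .
\]
For $\delta>0$, we call $v$ a \emph{$(\beta,\delta)$-representation} if $q_i-h_i\ge\delta$ for all $i\in V$. By~\eqref{eq:t}, for any scaled representation and any $c\in\R^d$,
\begin{equation}\label{eq:ball}
1-\|v_i-c\|^2\ge\delta\ \text{ for all }i\in V\quad\Longrightarrow\quad\tb(G)\le1/\delta .
\end{equation}

Put $\mu:=\tb(G)$. Let $Y$ be optimal in~\eqref{eq:theta}, and let $\xi$ be a unit vector with $Y\xi=\mu\xi$. Set $X_l:=\Diag\bigl((v_{il})_{i\in V}\bigr)$ and $H:=\Diag(h)$. The inner product $v_i^Tv_j$ equals $(h_i+h_j)/2$ on edges and $1+h_i$ for $i=j$. All other entries of $Y$ vanish, so
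\begin{equation}\label{eq:Z}
Z:=\sum_lX_lYX_l=I+\tfrac12(HY+YH).
\end{equation}
In particular $Z\succeq0$. This identity limits how much of a representation can be concentrated in a few directions.

\begin{proposition}\label{prop:key}
Let $U\subseteq V$, let $\zeta$ be the part of $\xi$ supported on $U$, and put $\sigma_l:=\mu\sum_{i\in U}\xi_i^2v_{il}^2$. Then, for every real $c\ge0$,
\[
\sum_l(\sigma_l^2-\sigma_l)_+\le\|(cI+\mu H)\zeta\|_Z\,\|\zeta\|_Z .
\]
\end{proposition}
\begin{proof}
Put $w:=X_l\zeta$, so that $\|w\|^2=\xi^TX_lw=\sigma_l/\mu$. Since $Z\succeq X_lYX_l\succeq\mu X_l\xi\xi^TX_l$, identity~\eqref{eq:Z} gives
\[
\sigma_l^2/\mu\le w^TZw=\sigma_l/\mu+(Hw)^TYw .
\]
Multiply by $\mu$ and add $c\,w^TYw\ge0$ on the right. As diagonal matrices commute,
\[
\sigma_l^2-\sigma_l\le\bigl((cI+\mu H)w\bigr)^TYw\le\|X_l(cI+\mu H)\zeta\|_Y\,\|X_l\zeta\|_Y .
\]
Now take positive parts, sum over $l$, and use the Cauchy--Schwarz inequality together with $\sum_l\|X_lz\|_Y^2=\|z\|_Z^2$.
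\end{proof}

\begin{corollary}\label{cor:scale}
If a scaled representation satisfies $|h_i|\le R$ and $q_i\ge Q$ for all $i\in V$, then $\tb(G)\,(Q-\|\beta\|R)\le S$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:key} with $U=V$ and $c=0$, and put $s_l:=(\sigma_l-1)_+$. By~\eqref{eq:Z} we have $\lambda_{\max}(Z)\le1+\mu R$, so
\[
\|s\|^2+\|s\|\le\sum_l(s_l^2+s_l)=\sum_l(\sigma_l^2-\sigma_l)_+\le\mu R(1+\mu R).
\]
Hence $\|s\|\le\mu R$, and $\mu Q\le\sum_l\beta_l\sigma_l\le S+\beta^Ts\le S+\mu R\|\beta\|$.
\end{proof}

\subsection{Hilbert--Schmidt perturbations}

Corollary~\ref{cor:scale} is useful when $\|\beta\|$ is small. A bounded number of large coefficients can be handled by a covering argument.

\begin{proposition}\label{prop:rank}
For each integer $r\ge1$ and $\theta\in[0,1)$, there is a constant $C(r,\theta)$ with the following property. Let $v$ be a scaled representation of $G$, and let $x_i$ be the projection of $v_i$ onto the first $r$ coordinates. If $\theta\|x_i\|^2-h_i\ge\delta>0$ for all $i$, then $\tb(G)\le C(r,\theta)/\delta$.
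\end{proposition}
\begin{proof}
Put $\rho_i:=\delta+(1-\theta)\|x_i\|^2$. For $c\in\R^r\subseteq\R^d$,
\[
1-\|v_i-c\|^2=-h_i+\|x_i\|^2-\|x_i-c\|^2\ge\rho_i-\|x_i-c\|^2 .
\]
For $j\ge0$, let $U_j:=\{i:2^j\delta\le\rho_i<2^{j+1}\delta\}$. The points $x_i$ with $i\in U_j$ lie in a ball in $\R^r$ of squared radius $2^{j+1}\delta/(1-\theta)$. This ball can be covered by $N=N(r,\theta)$ balls of squared radius $2^{j-1}\delta$. By~\eqref{eq:ball} and~\eqref{eq:subadd}, we get $\tb(G[U_j])\le2^{1-j}N/\delta$, and therefore $\tb(G)\le4N/\delta$.
\end{proof}

\begin{proposition}\label{prop:HS}
Let $a$ be a shape with $\sum_lb_l^2<\infty$, and let $\eps>0$. There is a constant $C=C(a,\eps)$ such that
\[
\delta\,\tb(G)\le(1+\eps)S+C
\]
whenever $G$ has a $(\beta,\delta)$-representation with $\beta_l\le b_l$ for all $l$.
\end{proposition}
\begin{proof}
Fix $\theta\in(b_1,1)$ and put $\gamma:=1-b_1/\theta\in(0,1]$. Choose $\eta\in(0,1/2)$ with $(1-\eta)^{-3}\le1+\eps$, and then $r$ with $\sum_{l>r}b_l^2\le\gamma^2\eta^4$. Define $x_i$ as in Proposition~\ref{prop:rank}, and put
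\[
q_i':=\sum_{l>r}\beta_lv_{il}^2,\qquad U:=\{i:\theta\|x_i\|^2-h_i\ge\eta\delta\}.
\]
Then $\tb(G[U])\le C(r,\theta)/(\eta\delta)$.

If $i\notin U$, then $h_i+\eta\delta>\theta\|x_i\|^2\ge0$, and
\[
q_i'\ge q_i-b_1\|x_i\|^2\ge\delta+h_i-(1-\gamma)(h_i+\eta\delta)=(1-\eta)\delta+\gamma(h_i+\eta\delta).
\]
Hence $q_i'\ge(1-\eta)\delta$. Also $|h_i|\le q_i'/\gamma$: this is immediate if $h_i\ge0$, and otherwise $|h_i|<\eta\delta\le q_i'$. For $j\ge0$, put
\[
Q_j:=(1-\eta)\delta\eta^{-j},\qquad U_j:=\{i\notin U:Q_j\le q_i'<Q_{j+1}\}.
\]
These sets partition $V\setminus U$. Apply Corollary~\ref{cor:scale} to $G[U_j]$ with $Q=Q_j$ and $R=Q_j/(\gamma\eta)$, after replacing $\beta_1,\dots,\beta_r$ by zero. The new vector has norm at most $\gamma\eta^2$, so $\tb(G[U_j])\le S/((1-\eta)Q_j)$. By~\eqref{eq:subadd},
\[
\delta\,\tb(G)\le C(r,\theta)/\eta+(1-\eta)^{-3}S.\qedhere
\]
\end{proof}

\subsection{Nearly spherical shapes}

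To obtain an exact inequality, we cannot afford to add up the contributions of different scales. We use the bounds at the individual scales to control $Z$ and to show that $\xi$ has little weight on the large ones. Proposition~\ref{prop:key} is then applied once more, to the whole graph.

\begin{proposition}\label{prop:exact}
If $G$ has a $(\beta,\delta)$-representation and $(1+S)\|\beta\|_\infty\le10^{-3}$, then $\delta\,\tb(G)\le1+S$.
\end{proposition}
\begin{proof}
Put $\nu:=1+S$, and suppose that $\mu\delta>\nu$. With $g_i:=1+\mu h_i$, this gives
\begin{equation}\label{eq:strict}
\mu q_i>S+g_i\qquad\text{for all }i\in V.
\end{equation}
Put $\Gamma:=\Diag(g)$ and $W:=Y/\mu$, so that $0\preceq W\preceq I$ and $W\xi=\xi$. Identity~\eqref{eq:Z} becomes $Z=I-W+\frac12(\Gamma W+W\Gamma)$. Consequently,
\begin{equation}\label{eq:Delta}
2Z\xi=(I+W)\Gamma\xi,\qquad\Delta:=\|\xi\|_Z^2=\sum_i\xi_i^2g_i .
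\end{equation}

Partition $V$ into $V_0:=\{i:|g_i|<4\nu\}$ and $V_j:=\{i:4^j\nu\le|g_i|<4^{j+1}\nu\}$ for $j\ge1$. For $z\in\R^V$, let $z^{(j)}$ be its part supported on $V_j$. We claim that
\begin{equation}\label{eq:blocks}
\|z^{(j)}\|_W\le\sqrt2\cdot2^{-j}\|z^{(j)}\|,\qquad\|z^{(j)}\|_Z\le3\sqrt\nu\,\|z^{(j)}\|
\end{equation}
for all $j\ge0$. The first inequality is clear for $j=0$. Let $j\ge1$ and $Q:=4^j\nu/\mu$. The nodes of $V_j$ with $g_i<0$ satisfy $h_i\le-Q$, so they induce a graph with $\tb\le1/Q$ by~\eqref{eq:ball}. The other nodes of $V_j$ satisfy $0\le h_i\le4Q$ and $q_i\ge Q$. Since $\|\beta\|^2\le S\|\beta\|_\infty<1/64$, they induce a graph with $\tb\le2S/Q$ by Corollary~\ref{cor:scale}. Thus $\tb(G[V_j])\le2\nu/Q=2\cdot4^{-j}\mu$, and the first inequality follows from~\eqref{eq:theta}. The principal submatrix of $Z$ on $V_j$ now has largest eigenvalue at most $1+4^{j+1}\nu\cdot2\cdot4^{-j}\le9\nu$ for every $j\ge0$. This proves~\eqref{eq:blocks}.

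Take $z:=Z\xi$. Then $\|z^{(j)}\|^2=(z^{(j)})^TZ\xi\le\|z^{(j)}\|_Z\sqrt\Delta$. By~\eqref{eq:blocks},
\[
\|z^{(j)}\|\le3\sqrt{\nu\Delta},\qquad\|z\|_W\le\sum_{j\ge0}\|z^{(j)}\|_W\le9\sqrt{\nu\Delta}.
\]
By~\eqref{eq:Delta}, we have $\Gamma\xi=2z-2W(I+W)^{-1}z$. The last term has norm at most $\|z\|_W$, because $2\lambda/(1+\lambda)\le\sqrt\lambda$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq:Gxi}
\|\Gamma\xi^{(j)}\|\le15\sqrt{\nu\Delta}\qquad\text{for all }j\ge0.
\end{equation}
For $j\ge1$ and $i\in V_j$, we have $|g_i|\ge4^j\nu$ and $S+g_i\le2|g_i|\le2g_i^2/(4^j\nu)$. So \eqref{eq:blocks} and~\eqref{eq:Gxi} yield
\begin{equation}\label{eq:tail}
\|\xi^{(j)}\|_Z\le45\cdot4^{-j}\sqrt\Delta,\qquad\sum_{i\in V_j}\xi_i^2(S+g_i)\le450\cdot4^{-j}\Delta .
\end{equation}

Apply Proposition~\ref{prop:key} with $U:=V_0\cup\dots\cup V_5$ and $c=1$. By \eqref{eq:blocks}--\eqref{eq:tail},
\[
\|\zeta\|_Z\le\sqrt\Delta+\sum_{j\ge6}\|\xi^{(j)}\|_Z\le2\sqrt\Delta,\qquad\|\Gamma\zeta\|_Z\le\sum_{j=0}^5\|\Gamma\xi^{(j)}\|_Z\le270\,\nu\sqrt\Delta .
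\]
Since $\sigma_l-1\le\sigma_l^2-\sigma_l$, it follows that
\begin{equation}\label{eq:up}
\sum_l\beta_l\sigma_l\le S+540\,\nu\|\beta\|_\infty\Delta\le S+0.54\,\Delta .
\end{equation}
On the other hand, \eqref{eq:strict}, \eqref{eq:Delta} and~\eqref{eq:tail} give
\begin{equation}\label{eq:down}
\sum_l\beta_l\sigma_l=\sum_{i\in U}\xi_i^2\mu q_i\ge\sum_{i\in U}\xi_i^2(S+g_i)\ge S+\Delta-600\cdot4^{-6}\Delta\ge S+0.75\,\Delta .
\end{equation}
Therefore $\Delta=0$. By~\eqref{eq:Gxi}, the unit vector $\xi$ is then supported on $V_0$, so the first inequality in~\eqref{eq:down} is strict. This contradicts~\eqref{eq:up}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

Part~(i) follows from $\Ecal(G;a)\le a_\infty t(G)$, \eqref{eq:t} and~\eqref{eq:Flim}.

For the other parts, let $y>1$ satisfy $y\ge\tb_a(G)$. Put $n:=\lceil y-1\rceil$ and $\beta_l:=(1-a_l/a_n)_+$. Then $\beta_l\le b_l$ and $a_l\ge a_n(1-\beta_l)$ for all $l$, while $\beta_l=0$ for $l\ge n$. Moreover, $2T_a(y)=a_n\bigl(1-(1+S)/y\bigr)$. If $u$ is optimal for $\Ecal(G;a)$ and $v:=\sqrt2\,u$, then
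\[
a_n(1+h_i-q_i)\le\sum_la_lv_{il}^2\le2T_a(y).
\]
Thus $v$ is a $(\beta,\delta)$-representation with $\delta=(1+S)/y$.

Proposition~\ref{prop:rank} gives $\tb(G)\le C(n,b_1)\,y$, which proves~(ii). Under the hypothesis of~(iv), Proposition~\ref{prop:exact} gives $\tb(G)\le y$ for every such $y$, which proves~(iv). Under the hypothesis of~(iii), Proposition~\ref{prop:HS} gives
\[
\tb(G)\le\Bigl(1+\frac\eps2+\frac{C(a,\eps/2)}{1+S}\Bigr)y .
\]
This proves the first assertion of~(iii). If $\tau(a)=\infty$, then $S\to\infty$ as $y\to\infty$, by monotone convergence. The factor in parentheses is then at most $1+\eps$ for all $y\ge y_0$, where $y_0>1$ depends only on $a$ and $\eps$. Taking $y=\max\{y_0,\tb_a(G)\}$ completes the proof.\qed

\subsection{Tightness}

Call a graph \emph{$(m,N)$-Ramsey} if, in every partition of its nodes into $N$ classes, some class contains a clique of size $m$. Such graphs gain almost nothing from the long axes of an ellipsoid when placing these cliques. The proof uses the familiar rounding of bounded low-dimensional vectors to colours; see, e.g.,~\cite{HMRW}.

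\begin{proposition}\label{prop:ramsey}
Let $a$ be a shape, let $m\ge2$, and let $0\le\gamma<a_\infty(1-1/m)/2$. There is an $N$ such that every $(m,N)$-Ramsey graph $G$ satisfies $\Ecal(G;a)>\gamma$.
\end{proposition}
\begin{proof}
Choose $r\ge1$ and $\eps>0$ with $a_{r+1}(1-\eps^2)(1-1/m)/2>\gamma$. Partition the ball $\{x\in\R^r:a_1\|x\|^2\le\gamma\}$ into $N$ cells of diameter at most $\eps$. Suppose that an $(m,N)$-Ramsey graph has a unit-distance representation $u_i=x_i\oplus w_i$, with $x_i\in\R^r$, of value at most $\gamma$. Then some clique $\{1,\dots,m\}$ has all its points $x_i$ in one cell. Hence
\[
\frac1m\sum_{i=1}^m\|w_i\|^2\ge\frac1{m^2}\sum_{i<j}\|w_i-w_j\|^2\ge\frac{(1-\eps^2)(1-1/m)}2 .
\]
So $a_{r+1}\|w_i\|^2>\gamma$ for some $i$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ratio}
Every shape satisfies $\sup_G\tb_a(G)/\tb(G)=\tau(a)$. The ratio $\tb_a/\tb$ is bounded away from both zero and infinity if and only if $\tau(a)<\infty$.
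\end{corollary}
\begin{proof}
Matou\v{s}ek and R\"odl~\cite{MR} proved the following. Given a simplex, a radius larger than its circumradius, and $N$, every $N$-colouring of a sphere of that radius and of sufficiently high dimension contains a monochromatic congruent copy of the simplex. By compactness, some finite subset of the sphere has the same property. Applying this to a regular simplex and using~\eqref{eq:t}, we obtain $(m,N)$-Ramsey graphs with $\tb\le m+1$ for all $m\ge2$ and $N$. For large $N$, Proposition~\ref{prop:ramsey} shows that these graphs satisfy $\tb_a>F_a(m-1)$ if $a$ is bounded, and that $\tb_a$ is arbitrarily large otherwise. Now use~\eqref{eq:Flim} and parts (i) and~(iii) of Theorem~\ref{thm:compare}.
\end{proof}

The conclusion of Theorem~\ref{thm:compare}(iii) already fails for $b_l=(l+1)^{-1/2}$. Take $a_\infty=1$, let $d=16s^2$ for a large integer $s$, and put $j:=(d-\sqrt d)/2$, which is even. Let $G$ join the points of $\{\pm1\}^d$ at Hamming distance $j$. The representation $x\mapsto x/(2\sqrt j)$ shows that $1-2\Ecal(G;a)\ge(1-o(1))d^{-1/2}$, so $\tb_a(G)=O(d)$. The adjacency matrix divided by the degree has an eigenvalue $\lambda_i$ on the $\binom di$ characters of degree $i$, where $\lambda_0=1$, $\lambda_1=d^{-1/2}$, $\lambda_2=0$ and $\lambda_{d-i}=\lambda_i$. The trace of its square is $\sum_i\binom di\lambda_i^2=2^d/\binom dj=O(\sqrt d)$. Every negative eigenvalue therefore has absolute value $O(d^{-5/4})$, and~\eqref{eq:theta} gives $\tb(G)\ge1+1/|\min_i\lambda_i|=\Omega(d^{5/4})$.

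\section{The borderline of tractability}

In this section the shape is fixed, and the input is a graph $G$. To \emph{approximate $\tb_a$ within $\rho\ge1$} is to output a number between $\tb_a(G)$ and $\rho\,\tb_a(G)$. For constants $k\le L$, let $\Gap_a(k,L)$ be the problem of distinguishing $\tb_a(G)\le k$ from $\tb_a(G)>L$. Geometrically, two dilates of the ellipsoid are given, and one must decide whether $G$ fits in the smaller one or does not even fit in the larger one.

\begin{theorem}\label{thm:main}
Let $a$ be a shape.
\begin{enumerate}[\upshape(i)]
\item It is NP-hard to approximate $\tb_a$ within any $\rho<\tau(a)$.
\item If $\tau(a)<\infty$, then $\tb_a$ can be approximated within a constant in polynomial time. If $b_1\tau(a)\le10^{-3}$, then every constant $\rho>\tau(a)$ can be achieved.
\item Suppose that $\tau(a)=\infty$ and $\sum_lb_l^2<\infty$. For each $\eps\in(0,1)$ and all sufficiently large $k$, the problem $\Gap_a\bigl(k,F_a((1-\eps)k)\bigr)$ is NP-hard, while $\Gap_a\bigl(k,F_a((1+\eps)k)\bigr)$ is solvable in polynomial time.
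\item If $a$ is bounded, then for each $k$ there is an $L$ such that $\Gap_a(k,L)$ is solvable in polynomial time. If $a$ is unbounded, then $\Gap_a(4,L)$ is NP-hard for all $L\ge4$.
\end{enumerate}
\end{theorem}

Since $\tau(a)=1$ only for constant shapes, we obtain the following classification.

\begin{corollary}
Assume that $\mathrm P\ne\mathrm{NP}$. Then $\tb_a$ has a polynomial-time approximation scheme if and only if $a$ is constant. It has a polynomial-time constant-factor approximation if and only if $a$ is bounded and $\sum_l(a_\infty-a_l)<\infty$.
\end{corollary}

Every real $\tau\ge1$ occurs as an exact threshold in (i) and~(ii): let $b$ have $r$ nonzero terms equal to $(\tau-1)/r$, with $r$ large. To illustrate~(iii), take $a_l=1-(l+1)^{-\alpha}$. By~\eqref{eq:F}, the problem $\Gap_a(k,L)$ passes from NP-hard to polynomial-time solvable at
\[
L\sim k\ln k\quad\text{if }\alpha=1,\qquad\qquad L\sim\bigl(k/(1-\alpha)\bigr)^{1/\alpha}\quad\text{if }1/2<\alpha<1.
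\]

For the hardness statements we need the following consequence of~\cite{FMW}.

\begin{proposition}\label{prop:hard}
For all integers $m\ge2$ and $N\ge1$, there is a polynomial-time reduction from an NP-hard problem that maps yes-instances to graphs with $\chi\le m+1$ and no-instances to $(m,N)$-Ramsey graphs.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The case $m=2$ is \cite[Corollary~1.7]{FMW}. Brakensiek and Guruswami~\cite{BG} obtained a statement of this kind, with about $m+\sqrt m$ colours, from their V Label Cover conjecture; see~\cite{BBN} for related conditional results on monochromatic cliques. We use Proposition~\ref{prop:hard} only as a tool, and its proof combines known techniques that are credited in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge4$ be even, and apply Proposition~\ref{prop:hard} with $m=k-1$. Yes-instances satisfy $\tb_a(G)\le k$ by Theorem~\ref{thm:sandwich}. By Proposition~\ref{prop:ramsey}, we can choose $N$ so that no-instances satisfy $\tb_a(G)>F_a(k-2)$ if $a$ is bounded, and $\tb_a(G)>L$ for any prescribed $L$ if $a$ is unbounded. This proves (i) and~(iv) for unbounded shapes. For bounded shapes, (i) follows because $F_a(k-2)/k\to\tau(a)$. The hardness in~(iii) follows by rounding a large $k$ down to an even integer.

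All the algorithms compute $\tb(G)$ to a fixed precision. If $\tau(a)<\infty$, then Theorem~\ref{thm:compare} gives
\[
\tb_a(G)\le\tau(a)\,\tb(G)\le C\tau(a)\,\tb_a(G),
\]
with $C=1$ when $b_1\tau(a)\le10^{-3}$. This proves~(ii). Next, by Theorem~\ref{thm:compare}(i), the inequality $\tb_a(G)>F_a(x)$ implies $\tb(G)>x$. In the setting of~(iii), if $k$ is large and $\tb_a(G)\le k$, then $\tb(G)\le(1+\eps/2)k$ by Theorem~\ref{thm:compare}(iii). So $\tb(G)$ separates the two cases. For~(iv), use Theorem~\ref{thm:compare}(ii) and take $L=\max\{k,F_a(C_k+1)\}$.
\end{proof}

We have not determined the best approximation factor when $\tau(a)$ is finite and $b_1\tau(a)>10^{-3}$. It lies between $\tau(a)$ and $\tau(a)\sup_G\tb(G)/\tb_a(G)$. An exact formula for $\Ecal_\infty(K_n;A)$ with $n\ge5$ odd also remains open.

\appendix
\section{Proofs of Propositions~\ref{prop:odd} and~\ref{prop:hard}}\label{sec:app}

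\begin{proof}[Proof of Proposition~\ref{prop:odd}]
The lower bound is~\eqref{eq:sum}. For the upper bound we add an apex to a smaller simplex, as in \cite[Proposition~5.7]{CT}, but in a different direction. Put $\alpha:=\Tr(A)/(n-1)$, choose a unit vector $z$ with $z^TAz=\alpha$, and set $g:=Az-\alpha z\in z^\perp$. The restriction of the form $A$ to $z^\perp$ has trace $(n-2)\alpha$. Theorem~\ref{thm:simplex} gives a unit-distance representation $w$ of $K_{n-1}$ in $z^\perp$ with centroid zero and $w_i^TAw_i=(n-2)\alpha/(2(n-1))$.

Let $\eta:=(2n(n-1))^{-1/2}$. The points $u_i:=w_i-\eta z$ for $i<n$ and $u_n:=(n-1)\eta z$ have pairwise distances one. They satisfy $u_i^TAu_i=\Tr(A)/(2n)-2\eta\,g^Tu_i$ for all $i\in[n]$. After translation by $\eta A^{-1}g$, the form takes the value $\Tr(A)/(2n)+\eta^2g^TA^{-1}g$ at every point. By the Kantorovich inequality,
\[
g^TA^{-1}g=\alpha\bigl((z^TAz)(z^TA^{-1}z)-1\bigr)\le\alpha\,\frac{(\kappa-1)^2}{4\kappa},
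\]
and the bound follows.
\end{proof}

\subsection{Three cited results}

A \emph{$4$-to-$1$ game} consists of a bipartite multigraph with sides $L$ and $R$, alphabets $\Sigma_L$ and $\Sigma_R$, and for each edge $e$ a map $\pi_e\colon\Sigma_L\to\Sigma_R$ whose fibres all have size four. A labelling $\ell$ satisfies the edge $e=wv$, where $w\in L$, if $\pi_e(\ell(w))=\ell(v)$.

\begin{theorem}[{\cite[Theorem~1.6]{FMW}}]\label{thm:FMW}
For every $\eps>0$, it is NP-hard to distinguish $4$-to-$1$ games in which all edges can be satisfied from those in which at most an $\eps$-fraction can, with alphabet sizes bounded in terms of $\eps$.
\end{theorem}

We write $sP$ for the $s$-fold sumset of $P$. The next result is due to Haight~\cite{Haight}. Anbalagan et al.\ used it to construct digraphs without short cycles in which every small set of nodes has a common in-neighbour, and we use it in the same way.

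\begin{theorem}[{\cite[Corollary~4.2]{AHL}}]\label{thm:Haight}
For every $s\ge1$, there are $q$ and $P\subseteq\Z_q$ with $P-P=\Z_q$ and $0\notin sP$.
\end{theorem}

Let $\Omega$ be a finite set with the uniform measure. Expand $f\colon\Omega^n\to\R$ in the product basis obtained from an orthonormal basis of $\R^\Omega$ containing the constant function $1$. The influence $I_i^{\le k}(f)$ is the sum of the squared coefficients of the basis functions that depend on at most $k$ coordinates, including $i$. If $f$ is $\{0,1\}$-valued, then $\sum_iI_i^{\le k}(f)\le k$. We need the following special case of a theorem of Dinur, Mossel and Regev.

\begin{theorem}[{\cite[Theorem~3.1]{DMR}}]\label{thm:DMR}
Let $T$ be a symmetric Markov operator on $\Omega$ whose norm on the functions of mean zero is less than one, and let $N\ge1$. There are $\eta>0$ and $k$ such that the following holds for all $n$. If $f,g\colon\Omega^n\to\{0,1\}$ have means at least $1/N$ and $\langle f,T^{\otimes n}g\rangle=0$, then $\min\{I_i^{\le k}(f),I_i^{\le k}(g)\}\ge\eta$ for some $i$.
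\end{theorem}

\subsection{Proof of Proposition~\ref{prop:hard}}

We begin with a directed version of the reduction in~\cite{DMR}. All walks are directed, and a proper colouring of a digraph gives different colours to the ends of each arc.

\begin{proposition}\label{prop:digraph}
For every $M\ge1$ there is a $q$ such that, for every $N\ge1$, an NP-hard problem reduces in polynomial time to digraphs $D$ with the following properties. For yes-instances, some map $c\colon V(D)\to\Z_q$ takes different values at the ends of every walk of length between $1$ and $M$. For no-instances, $D$ has no proper $N$-colouring.
\end{proposition}
\begin{proof}
Take $q$ and $P$ from Theorem~\ref{thm:Haight} with $s=5\cdot M!$. Then $0\notin(5j)P$ for all $j\in[M]$. Given a $4$-to-$1$ game, let $D$ have node set $L\times\Z_q^{\Sigma_L}$. Include an arc from $(w,x)$ to $(w',x')$ if there are edges $e=wv$ and $e'=w'v$, possibly equal, such that
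\[
x'_{\ell'}-x_\ell\in5P\qquad\text{whenever }\pi_e(\ell)=\pi_{e'}(\ell').
\]
If a labelling $\ell$ satisfies all edges, then $c(w,x):=x_{\ell(w)}$ changes by an element of $5P$ along each arc. So it has the required property.

For soundness, we construct an operator on $\Omega:=\Z_q^4$. Since $P-P=\Z_q$, any two residues lie in a common translate of $P$. Hence any four lie in a common translate of $2P$. Choose $x\in\Omega$ uniformly, and then choose $z$ uniformly subject to $x_1,\dots,x_4\in z+2P$. By translation invariance, $z$ is uniform on $\Z_q$. Let $\nu_z$ be the conditional distribution of $x$ given $z$. Now choose $(z,z')$ uniformly subject to $z+z'\in P$, and draw $x\sim\nu_z$ and $x'\sim\nu_{z'}$ independently. The distribution of $(x,x')$ is symmetric with uniform marginals, so it defines a symmetric Markov operator $T$. We always have $x_i+x_j'\in5P$ for all $i,j\in[4]$. Conditioning on $(z,z')$ and expanding in characters shows that the norm of $T$ on functions of mean zero is at most
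\[
\max_\psi\Bigl|\frac1{|P|}\sum_{p\in P}\psi(p)\Bigr|,
\]
where $\psi$ ranges over the nontrivial characters of $\Z_q$. This is less than one, because a character that is constant on $P$ is trivial on $P-P$. Let $\eta$ and $k$ be given by Theorem~\ref{thm:DMR}.

Suppose that $D$ has a proper $N$-colouring. For each $w\in L$, select a most frequent colour on $\{w\}\times\Z_q^{\Sigma_L}$, and let $f_w$ be its indicator function. The list
\[
\Lambda(w):=\{\ell\in\Sigma_L:I_\ell^{\le4k}(f_w)\ge\eta/4\}
\]
has size at most $B:=16k/\eta$. Consider edges $e=wv$ and $e'=w'v$ such that $w$ and $w'$ selected the same colour. Group the coordinates along the fibres of $\pi_e$ and $\pi_{e'}$, respectively, to view $f(x):=f_w(-x)$ and $g(x'):=f_{w'}(x')$ as functions on $\Omega^{\Sigma_R}$. If $(x,x')$ is drawn from $T$ in each block, then there is an arc from $(w,-x)$ to $(w',x')$. Hence $\langle f,T^{\otimes|\Sigma_R|}g\rangle=0$, and some block has influence $I^{\le k}$ at least $\eta$ on both functions. This influence is at most the sum of the influences $I^{\le4k}$ of the four coordinates in the block, and negating the argument preserves influences. Therefore $\pi_e(\Lambda(w))$ meets $\pi_{e'}(\Lambda(w'))$.

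Label each $w\in L$ by a random element of $\Lambda(w)$. For each $v\in R$, independently choose a random edge $e'=w'v$ and a random $\ell'\in\Lambda(w')$, and label $v$ by $\pi_{e'}(\ell')$. Use arbitrary labels when lists are empty. Two independent random edges at $v$ lead to the same selected colour with probability at least $1/N$. The expected fraction of satisfied edges is thus at least $1/(NB^2)$. Since $B$ depends only on $M$ and $N$, we may apply Theorem~\ref{thm:FMW} with $\eps<1/(NB^2)$.
\end{proof}

We reduce the number of colours by passing to iterated line digraphs, as in~\cite{GS,KOWZ}, and by using Krieger's marker construction~\cite{Krieger}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put $M:=m^2$, take $q$ from Proposition~\ref{prop:digraph}, and set $r:=qM+2M+1$. Let $N'$ be obtained from $mN$ by applying $x\mapsto2^x$ a total of $2r$ times. Let $D$ be produced by Proposition~\ref{prop:digraph} for $M$ and $N'$. If $D$ has a closed walk of length between $1$ and $m$, then it does not come from a yes-instance, and we output $K_{mN}$. Assume that it has none.

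Let $D_s$ be the digraph whose nodes are the walks of $D$ with $s$ nodes, in which each walk with $s+1$ nodes gives an arc from its first $s$ nodes to its last $s$ nodes. Then $D_s$ has no closed walk of length between $1$ and $m$ either. Output the graph $G$ on $V(D_{2r+1})$ that joins the ends of every walk in $D_{2r+1}$ of length between $1$ and $m-1$. Its size is polynomial, as $r$ is a constant.

Suppose that $V(G)$ has a partition into $N$ classes, none containing $K_m$. A walk with $m$ nodes in $D_{2r+1}$ spans a clique of $G$, so it does not lie in one class. Colour each node by its class and by the length of a longest walk that starts there and stays in that class. This is a proper colouring of $D_{2r+1}$ with at most $mN$ colours. A proper $C$-colouring of $D_{s+1}$ yields a proper $2^C$-colouring of $D_s$, by assigning to each node the set of colours of its outgoing arcs~\cite{HE}. Hence $D=D_1$ has a proper $N'$-colouring. It follows that no-instances give $(m,N)$-Ramsey graphs.

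Now let $c$ be the map provided for a yes-instance. Along any walk of $D$, equal values of $c$ are more than $M$ positions apart. Mark positions of the walk in $q$ rounds, one for each residue. In each round, mark every position that carries this residue and has no earlier mark within distance $M$. At the end, marks are more than $M$ apart, and every position is within distance $M$ of a mark. Consecutive marks are thus between $M+1$ and $2M+1$ apart. Every integer greater than $m^2$ is a sum of terms equal to $m$ or $m+1$. Cut each half-open interval between consecutive marks into blocks of these lengths, by a rule that depends only on the length of the interval. Label each position in a block by its offset in that block, an element of $\{0,\dots,m\}$.

Whether a position is marked depends only on the walk within distance $qM$. Hence a position with at least $r$ positions on each side receives a label, and this label depends only on the walk within distance $r$. Blocks have length at least $m$, so labelled positions at distance between $1$ and $m-1$ have different labels. Colour each node of $G$ by the label of its middle position. Adjacent nodes of $G$ are subwalks of a common walk whose middle positions are at such a distance. The colouring is therefore proper, and $\chi(G)\le m+1$.
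\end{proof}

\end{document}
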